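# The Price of Learned Algorithm Features: A Minimax Analysis for Algorithm Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural algorithm selectors often feed a problem's features, together with a learned embedding of a candidate algorithm, into one shared network. Earlier analysis suggests that $n$ problem instances and $m$ algorithms then behave like $nm$ samples. Yet each added algorithm also adds an embedding to estimate. We determine what that embedding costs. For ReLU networks of fixed depth whose Frobenius norms have product at most $\Gamma$, the fat-shattering dimension at scale $\varepsilon$ has order $\Gamma^2/\varepsilon^2+m\Gamma/\varepsilon$, with no restriction on width or embedding dimension. One embedding therefore costs the square root of one network, whereas the standard norm-based bound charges it as much as a whole network. Under independent Gaussian noise, the minimax squared prediction error has order $(nm)^{-1/2}+n^{-2/3}$, and least squares attains it. Algorithms thus count as samples exactly until $m$ reaches order $n^{1/3}$. For $m\le n$, the minimax selection regret is $n^{-1/4}+(m/n)^{1/3}$ up to logarithms. We also find the corresponding rates for predefined features and for separate regression models.

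## 1 Introduction

Different algorithms win on different instances of a computational problem, and per-instance algorithm selection tries to predict the winner [1], [2]. The classical approach uses only problem features, for example by fitting one performance regressor per algorithm [3]. A second approach describes the algorithms too, and scores each problem–algorithm pair with a single network. The description is either *predefined*, such as statistics of the source code, or *adaptive*, meaning an embedding trained along with the network.

Wu, Zhong, Wu, Huang, Wu and Tan [4] began the generalization analysis of these models. For a table of $n$ instances and $m$ algorithms, they state a transductive rate of $(nm)^{-1/2}$ with adaptive features and $n^{-1/2}$ for regression on problem features alone. Their analysis treats every entry of the table as a sample. However, a selector is deployed on new instances, and each new column of the table comes with an unknown vector of its own. This raises the question studied here: **how much capacity does one learned embedding add, and for how long do additional algorithms count as additional samples?**

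Existing bounds do not answer it. Baxter's multi-task theory [5], its application to concatenated task parameters [6], and a recent analysis of categorical embeddings [7] charge an embedding by its dimension. Maurer, Pontil and Romera-Paredes [8] obtain dimension-free bounds, but place the task-specific part after the shared representation. In our architecture, one can absorb the embedding table into the first layer and apply Golowich, Rakhlin and Shamir [9] or the recent extension [11]. At fixed depth this gives capacity $O(m\Gamma^2/\varepsilon^2)$, the best dimension-free bound we know, which is no better than for $m$ unrelated networks. Xu et al. [10] state a bound for neural collaborative filtering that does not involve the number of embeddings. That form is appropriate for fixed embeddings, but some dependence on $m$ is unavoidable once they are trained (Theorem 6).

A sharper Rademacher estimate cannot resolve the question, because a single constant per algorithm already makes that complexity as large as for $m$ separate networks. We instead cover the embedding table coarsely in *operator norm* and bound the Gaussian width of the model within each cell. This is a nonlinear counterpart of the classical multiplicativity of entropy numbers [13].

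The table gives the resulting orders at fixed depth, with unit norm budget and noise level. A dagger marks entries that are tight up to logarithms. The others are tight up to constants. The last column assumes $m\le n$, and its last entry is the worst case over the predefined features.

| Model | Fat-shattering dimension | Squared prediction error | Selection regret |
|---|---|---|---|
| Separate regressors | $m/\varepsilon^2$ | $n^{-1/2}$ | $(m/n)^{1/4}$ † |
| Adaptive features | $1/\varepsilon^2+m/\varepsilon$ | $(nm)^{-1/2}+n^{-2/3}$ | $n^{-1/4}+(m/n)^{1/3}$ † |
| Predefined features | $1/\varepsilon^2$ | $(nm)^{-1/2}+n^{-1}$ † | $n^{-1/4}$ † |

The middle row is the main contribution. The other rows use more familiar arguments and serve as comparisons. In particular, saturation at $1/n$ is known in other problems with repeated measurements [12]. Three conclusions follow.

- An adaptive feature adds capacity $\Gamma/\varepsilon$, with a constant independent of depth, width and embedding dimension.
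- More algorithms improve prediction at the rate $(nm)^{-1/2}$ until $m\approx n^{1/3}$ with adaptive features, and until $m\approx n$ with predefined features.
- For selection, adaptive features are as good as predefined ones until $m\approx n^{1/4}$. Beyond that point the worst-case regret grows like $m^{1/3}$.

## 2 Algorithm Feature-based Models and Performance Criteria

### 2.1 Models and Notation

Let $\mathbb B$ be the unit ball of $\ell_2$, so that features may have any dimension. Let $\phi$ be the ReLU, and let $\mathcal N$ consist of the real-valued networks

$$f(z)=W^{(l)}\phi\big(W^{(l-1)}\cdots\phi(W^{(1)}z)\big),\qquad \prod_{i=1}^l\|W^{(i)}\|_F\le\Gamma,$$

of depth $l\ge2$ and arbitrary finite widths. The upper bounds use only that $\phi$ is 1-Lipschitz and positively homogeneous.

A predictor is a function $F:\mathbb B\times[m]\to\mathbb R$, where $F(x,j)$ is the performance of algorithm $j$ on an instance with features $x$. Larger is better. We borrow the model names of [4].

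- **Model$_a$**, with class $\mathcal F_a$: $F(x,j)=f([x;e_j])$, where $f\in\mathcal N$ and $e_1,\dots,e_m\in\mathbb B$ are all learned.
- **Model$_b$**, with class $\mathcal F_b$: $F(x,j)=f([x;a_j])$, where $a_1,\dots,a_m\in\mathbb B$ are given.
- **Model$_{reg}$**, with class $\mathcal F_{reg}$: $F(x,j)=f_j([x;1])$, with a separate $f_j\in\mathcal N$ for each algorithm.

Replacing $W^{(1)}=[U,V]$ by $[U,Ve_j]$ does not increase its norm, so $\mathcal F_b\subseteq\mathcal F_a\subseteq\mathcal F_{reg}$. All predictors are bounded by $2\Gamma$. Rational, finitely supported parameters give a countable subclass that is dense on every finite set, which settles measurability.

Throughout, $n,m\ge2$, the letters $C,c$ denote positive absolute constants, and $g$ is a standard Gaussian vector.

### 2.2 Capacity, Prediction Error and Selection Regret

**Definition 1 (Capacity).** For a list $S=((x_t,j_t))_{t\le N}$, put $F|_S=N^{-1/2}(F(x_t,j_t))_{t\le N}$ and $\mathcal F|_S=\{F|_S:F\in\mathcal F\}$. For bounded $T\subset\mathbb R^N$, the Gaussian width is $w(T)=\mathbf E\sup_{t\in T}\langle g,t\rangle$. The entropy $H(T,\varepsilon)$ is the logarithm of the least number of Euclidean $\varepsilon$-balls covering $T$.

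The list $S$ is $\varepsilon$-shattered if there are thresholds $y_t$ such that, for every $s\in\{\pm1\}^N$, some $F\in\mathcal F$ has $s_t(F(x_t,j_t)-y_t)\ge\varepsilon$ for all $t$. The largest such $N$ is $\operatorname{fat}_\varepsilon(\mathcal F)$.

**Definition 2 (Minimax risks).** The learner sees independent instances $x_1,\dots,x_n$ from an unknown distribution $P$, and the table

$$Y_{ij}=F^*(x_i,j)+g_{ij},$$

where $F^*\in\mathcal F$ and the $g_{ij}$ are independent standard Gaussians, independent of the instances. For a fresh $x\sim P$, define

$$\mathcal E(\mathcal F)=\inf_{\hat F}\sup_{P,F^*}\mathbf E\,\frac1m\sum_{j}\big(\hat F(x,j)-F^*(x,j)\big)^2,$$

$$\mathcal R(\mathcal F)=\inf_{\hat s}\sup_{P,F^*}\mathbf E\Big[\max_jF^*(x,j)-F^*(x,\hat s(x))\Big].$$

The infima range over all learned predictors $\hat F$ and selectors $\hat s$.

Some assumption on the noise is necessary for algorithms to count as samples. If all columns were identical, noise included, the table would carry no more information than one column.

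## 3 Capacity of the Adaptive Feature-based Model

We first collect the Gaussian inequalities that we need.

**Lemma 1** ([14, Chs. 1, 3, 4]; part (e) is from [16, Thm. 2.2.3]). Let $T\subset\mathbb R^N$ satisfy $\sup_{t\in T}\|t\|\le r$, and let $\lambda>0$.

(a) (Sudakov) $H(T,\varepsilon)\le Cw(T)^2/\varepsilon^2$.

(b) (Dual Sudakov) For $m'\le m$, the Frobenius unit ball of $\mathbb R^{m'\times m}$ contains an operator-norm $\delta$-net of size at most $\exp(Cm/\delta^2)$.

(c) (Contraction) $\mathbf E\sup_{t\in T}e^{\lambda\langle g,\phi(t)\rangle}\le\mathbf E\sup_{t\in T}e^{\lambda\langle g,t\rangle}$.

(d) (Concentration) $\mathbf E\sup_{t\in T}e^{\lambda\langle g,t\rangle}\le\exp(\lambda w(T)+\lambda^2r^2/2)$.

(e) (Sudakov–Fernique) For a bounded $\mathbb R^N$-valued map $h$, a bounded real map $\psi$, and any 1-Lipschitz $\varphi$ applied coordinatewise,
$$\mathbf E\sup_\zeta\big[\langle g,\varphi(h(\zeta))\rangle-\psi(\zeta)\big]\le\mathbf E\sup_\zeta\big[\langle g,h(\zeta)\rangle-\psi(\zeta)\big].$$

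Part (b) is the dual Sudakov inequality combined with $\mathbf E\|G\|_{op}\le2\sqrt m$ for a Gaussian matrix $G$; see also [15]. Part (c) follows from the Rademacher version [14, (4.20)] by conditioning on the $|g_t|$.

The next lemma is the peeling argument of [9], written with iterated convex hulls as in [11]. We state it so that the inputs may vary along with the network.

**Lemma 2.** Let $\Gamma=1$, and let $T,r$ be as in Lemma 1. Let $\mathcal V(T)$ consist of all vectors $(f(z_t))_{t\le N}$, where $f\in\mathcal N$ and $z_1,\dots,z_N$ are any inputs with $(\langle u,z_t\rangle)_{t\le N}\in T$ for every $\|u\|\le1$. Then
$$w(\mathcal V(T))\le w(T)+r\sqrt{2l\log2}.$$

*Proof.* By homogeneity, assume $\|W^{(i)}\|_F\le1$ for all $i$. Set $T_1=T$ and $T_{i+1}=\operatorname{conv}(\phi(T_i)\cup-\phi(T_i))$. We claim that the preactivation vector of each neuron $\nu$ in layer $i$ lies in $\rho_\nu T_i$, where $\rho_\nu\ge0$ and $\sum_\nu\rho_\nu^2\le1$.

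In the first layer, take $\rho_\nu$ to be the norm of row $\nu$. In a later layer, take $\rho_\nu=\sum_\mu|W_{\nu\mu}|\rho_\mu$, where $\mu$ ranges over the preceding layer. Membership follows from homogeneity and convexity, and the bound on the squares follows from Cauchy–Schwarz. Hence $\mathcal V(T)\subseteq T_l$.

Put $M_i=\mathbf E\sup_{t\in T_i}e^{\lambda\langle g,t\rangle}$. Symmetry of $g$ and Lemma 1(c) give $M_{i+1}\le2M_i$. Jensen's inequality and Lemma 1(d) then give
$$\lambda w(T_l)\le l\log2+\lambda w(T)+\lambda^2r^2/2.$$
Optimize over $\lambda$. ∎

The following decomposition underlies all our upper bounds for Model$_a$.

**Theorem 1.** For every list $S$ and every $\delta\in(0,1]$, the set $\mathcal F_a|_S$ is a union of at most $\exp(Cm/\delta^2)$ sets, each of Gaussian width at most
$$\Gamma\big(5\sqrt l+\delta\sqrt m\big).$$

*Proof.* Scale to $\Gamma=1$. By homogeneity, $F|_S=(f(z_t))_t$ with $z_t=[x_t;e_{j_t}]/\sqrt N$. Let $X$ have rows $x_t/\sqrt N$, so that $\|X\|_F\le1$.

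Given the embeddings, choose a linear isometry $J:\mathbb R^m\to\ell_2$ whose range contains them. Let $A$ be the $N\times m$ matrix with rows $J^*e_{j_t}/\sqrt N$. Then $\|A\|_F\le1$, and every column of $A$ lies in
$$L=\{v\in\mathbb R^N: v_t=v_{t'}\text{ whenever }j_t=j_{t'}\}.$$
This subspace depends only on $S$ and has dimension at most $m$. Applying Lemma 1(b) in an orthonormal basis of $L$ gives a fixed family of at most $\exp(Cm/\delta^2)$ matrices $A_0$. Each has columns in $L$ and $\|A_0\|_F\le1$, and every possible $A$ satisfies $\|A-A_0\|_{op}\le\delta$ for one of them. Group the predictors according to $A_0$.

Fix one group. For $u=[u_1;u_2]$ with $\|u\|\le1$,
$$(\langle u,z_t\rangle)_t=Xu_1+A_0J^*u_2+(A-A_0)J^*u_2.$$
This vector belongs to
$$T=X\mathbb B+A_0B_m+\delta B_L,$$
where $B_m$ and $B_L$ are the unit balls of $\mathbb R^m$ and $L$. The set $T$ is the same for the whole group. Its radius is at most 3, and
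$$w(T)\le\|X\|_F+\|A_0\|_F+\delta\sqrt{\dim L}\le2+\delta\sqrt m.$$
Lemma 2 finishes the proof, since $2+3\sqrt{2l\log2}\le5\sqrt l$ for $l\ge2$. ∎

**Theorem 2.** For $0<\varepsilon\le\Gamma$ and every list $S$, both $H(\mathcal F_a|_S,\varepsilon)$ and $\operatorname{fat}_\varepsilon(\mathcal F_a)$ are at most
$$C\left(\frac{l\,\Gamma^2}{\varepsilon^2}+\frac{m\,\Gamma}{\varepsilon}\right).$$

*Proof.* Apply Lemma 1(a) to each set in Theorem 1:
$$H(\mathcal F_a|_S,\varepsilon)\le\frac{Cm}{\delta^2}+\frac{C\Gamma^2(l+\delta^2m)}{\varepsilon^2}.$$
The choice $\delta^2=\varepsilon/\Gamma$ gives the entropy bound.

Now suppose that $S$ is $\varepsilon$-shattered. Greedy packing and Hoeffding's inequality give at least $e^{N/8}$ sign vectors at pairwise Hamming distance at least $N/4$. The corresponding points of $\mathcal F_a|_S$ are at pairwise distance at least $\varepsilon$. Hence $N/8\le H(\mathcal F_a|_S,\varepsilon/3)$. ∎

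**Corollary 1.** We have $w(\mathcal F_b|_S)\le5\Gamma\sqrt l$ and $w(\mathcal F_{reg}|_S)\le5\Gamma\sqrt{lm}$. Consequently,
$$\operatorname{fat}_\varepsilon(\mathcal F_b)\le Cl\Gamma^2/\varepsilon^2,\qquad\operatorname{fat}_\varepsilon(\mathcal F_{reg})\le Clm\Gamma^2/\varepsilon^2.$$

*Proof.* For Model$_b$, take $A_0=A$ and $\delta=0$ in the proof of Theorem 1. For Model$_{reg}$, apply this bound to each algorithm separately. If algorithm $j$ occurs $N_j$ times, the widths sum to at most $5\Gamma\sqrt l\sum_j\sqrt{N_j/N}\le5\Gamma\sqrt{lm}$. Conclude as in Theorem 2. ∎

The decomposition is essential. Model$_a$ contains all predictors $F(x,j)=\Gamma\theta_j$ with $\theta\in[0,1]^m$, and on a full table these alone have width $\Gamma\sqrt{m/(2\pi)}$. At fixed depth, Model$_a$ and Model$_{reg}$ therefore have global widths of the same order, although their entropies differ.

One may also add a new algorithm to a trained selector by fitting only its embedding. The same price holds in this case, now for every 1-Lipschitz activation, including the sigmoid and tanh allowed in [4].

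**Theorem 3.** Fix a network $f(x,e)$ with arbitrary biases, 1-Lipschitz coordinatewise activations, and first-layer preactivation $b(x)+Ve$. Put
$$p=|W^{(l)}|\cdots|W^{(2)}|,\qquad\Gamma_0=\|V\|_F\|p\|_2,$$
where absolute values are entrywise. Then the class $\mathcal G=\{f(\cdot,e):e\in\mathbb B\}$ has fat-shattering dimension, and entropy on every list, at most $C\Gamma_0/\varepsilon$.

*Proof.* Since $w(V\mathbb B)\le\|V\|_F$, Lemma 1(a) covers $V\mathbb B$ by $\exp(C/\delta^2)$ balls of radius $\rho=\delta\|V\|_F$. In one such ball, write $Ve=z_0+\zeta$ with $\|\zeta\|\le\rho$. Fix $\lambda>0$ and an entrywise positive vector $\bar p\ge p$.

For a neuron $\nu$ in layer $i$, let $h_\nu(\zeta)\in\mathbb R^N$ be its preactivation vector on the list. Let $q_\nu$ be row $\nu$ of $|W^{(i)}|\cdots|W^{(2)}|$, with the identity matrix for $i=1$. We claim that
$$\mathbf E\sup_{\|\zeta\|\le\rho}\Big[\langle g,h_\nu(\zeta)\rangle-\lambda\sum_r\frac{q_{\nu r}}{\bar p_r}\zeta_r^2\Big]\le\frac N{4\lambda}\sum_rq_{\nu r}\bar p_r.$$

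In the first layer, the part of $h_\nu$ independent of $\zeta$ contributes mean zero, and
$$\mathbf E\sup_{s\in\mathbb R}\Big[s\sum_tg_t-\lambda s^2/\bar p_\nu\Big]=\frac{N\bar p_\nu}{4\lambda}.$$
By Lemma 1(e), applying an activation preserves the inequality. So do changing the sign and adding a bias. Summing these inequalities with weights $|W_{\nu\mu}|$ proves the claim for the next layer, since $q_\nu=\sum_\mu|W_{\nu\mu}|q_\mu$.

At the output, $q_\nu=p$ and the penalty is at most $\lambda\rho^2$. Letting $\bar p\to p$ and optimizing $\lambda$ gives $\mathbf E\sup_\zeta\langle g,h_\nu(\zeta)\rangle\le\rho\|p\|_2\sqrt N$. Thus $\mathcal G|_S$ is a union of $\exp(C/\delta^2)$ sets of width at most $\delta\Gamma_0$. Conclude as in Theorem 2. ∎

## 4 Prediction Error and Selection Regret of the Three Models

From now on, $\Gamma=1$. We use three further published results.

**Lemma 3.**

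(a) (Vitale [17]) For bounded $T\subset\mathbb R^N$,
$$\mathbf E\exp\sup_{t\in T}\big(\langle g,t\rangle-\|t\|^2/2\big)\le e^{w(T)}.$$

(b) (Srebro, Sridharan and Tewari [18, Thm. 1], for squared loss) Let $\mathcal H$ be a class of $[-2,2]$-valued functions with worst-case Rademacher complexity $\mathfrak R_n$, and fix $h^*\in\mathcal H$. With probability at least $1-\eta$, all $h\in\mathcal H$ satisfy
$$\|h-h^*\|_{L_2(P)}^2\le\frac2n\sum_i(h-h^*)^2(x_i)+C\Big(\mathfrak R_n^2\log^3n+\frac{\log(2/\eta)}n\Big).$$

(c) ([19, Thm. 12.8]) For $\varepsilon\le1$, a class of $[-2,2]$-valued functions restricted to $N$ points has a sup-norm $\varepsilon$-cover of log-cardinality at most $C(1+\operatorname{fat}_{\varepsilon/4})\log^2(2N/\varepsilon)$.

The next proof combines Theorem 1 with an offset argument in the style of [20]. For statistical uses of the functional in Lemma 3(a), see [21].

**Theorem 4.** Put $\Delta=l\log^3n/n$. Then
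$$\mathcal E(\mathcal F_a)\le C\Big(\sqrt{\tfrac l{nm}}+n^{-2/3}+\Delta\Big),$$
$$\mathcal E(\mathcal F_b)\le C\Big(\sqrt{\tfrac l{nm}}+\Delta\Big),\qquad\mathcal E(\mathcal F_{reg})\le C\Big(\sqrt{\tfrac ln}+\Delta\Big).$$
Each bound holds for any $\hat F$ in the class whose mean squared residual is within $1/(nm)$ of the infimum.

*Proof.* Condition on the instances, and let $S$ list all $N=nm$ pairs. Suppose that $\mathcal F|_S$ is a union of at most $e^\kappa$ sets of width at most $\bar w$. Put $\tau=N^{-1/2}$ and $v=\hat F|_S-F^*|_S$.

Comparing the residuals of $\hat F$ and $F^*$ gives $\|v\|^2\le2\tau\langle g,v\rangle+\tau^2$. With $t=v/(2\tau)$, this rearranges to
$$\|v\|^2\le8\tau^2\big(\langle g,t\rangle-\|t\|^2/2\big)+2\tau^2.$$
Width is translation invariant, so $t$ lies in one of at most $e^\kappa$ fixed sets of width at most $\bar w/(2\tau)$. Sum Lemma 3(a) over these sets and apply Jensen's inequality. The expected value of the bracket is then at most $\kappa+\bar w/(2\tau)$, and so
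$$\mathbf E\|v\|^2\le\frac{8\kappa+2}N+\frac{4\bar w}{\sqrt N}.\tag{1}$$

For Model$_a$, Theorem 1 bounds the right side by
$$C\Big(\frac1{n\delta^2}+\frac\delta{\sqrt n}+\sqrt{\frac l{nm}}\Big).$$
Take $\delta=n^{-1/6}$. For the other two models, use Corollary 1 and $\kappa=0$.

It remains to pass to a new instance. Every column of every predictor lies in the symmetric class $\mathcal H=\{x\mapsto f([x;1]):f\in\mathcal N\}$. Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian ones, so Corollary 1 gives $\mathfrak R_n\le C\sqrt{l/n}$. Apply Lemma 3(b) to each column, integrate over $\eta$, and average over $j$. The prediction error is at most $2\mathbf E\|v\|^2+C\Delta$. ∎

At fixed depth, $\Delta=O(n^{-2/3})$, so the bounds for Model$_a$ and Model$_{reg}$ contain no logarithm.

Selection needs a separate argument, because a small average error over algorithms does not control the error on the chosen one.

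**Theorem 5.** Put $\Lambda=\log(nm)$. Then
$$\mathcal R(\mathcal F_a)\le C\Lambda\big((l/n)^{1/4}+(m/n)^{1/3}\big),$$
$$\mathcal R(\mathcal F_b)\le C\Lambda(l/n)^{1/4},\qquad\mathcal R(\mathcal F_{reg})\le C\Lambda(lm/n)^{1/4}.$$

*Proof.* We construct a transductive selector. Fix $\varepsilon\in[n^{-1/4},1]$ and let $q=\lfloor n/2\rfloor$. Given a query $x$, put $x'_i=x_{q+i}$ for $i<q$ and $x'_q=x$. Let $U=\{x_i,x'_i:i\le q\}$.

Go through a fixed enumeration of the countable dense subclass of $\mathcal F$. Keep a function if its sup-distance on $U\times[m]$ from every function already kept exceeds $\varepsilon$. The resulting family $\mathcal C$ depends only on the set $U$. It contains some $F_0$ within $2\varepsilon$ of $F^*$ on $U\times[m]$. Lemma 3(c) at scale $\varepsilon/2$ gives
$$\log|\mathcal C|\le\kappa:=C\Lambda^2\big(1+\operatorname{fat}_{\varepsilon/8}(\mathcal F)\big).$$

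Let $s_F(u)$ be the least maximizer of $F(u,\cdot)$, and let $r_F(u)\in[0,4]$ be its regret under $F^*$. Then $r_{F_0}\le4\varepsilon$ on $U$. Choose $\hat F\in\mathcal C$ to maximize $\sum_{i\le q}Y_{i,s_F(x_i)}$, breaking ties by the enumeration, and output $s_{\hat F}(x)$.

Given the instances, each $Z_F=q^{-1}\sum_{i\le q}g_{i,s_F(x_i)}$ is a centered Gaussian of variance $1/q$. Therefore
$$\mathbf E\,\frac1q\sum_{i\le q}r_{\hat F}(x_i)\le4\varepsilon+\mathbf E\big[\max_{F\in\mathcal C}Z_F-Z_{F_0}\big]\le4\varepsilon+\sqrt{2\kappa/q}.$$
Swapping $x_i$ and $x_i'$ preserves both $\mathcal C$ and the joint law of the instances. Random swaps and the sub-Gaussian maximal inequality give
$$\mathbf E\max_{F\in\mathcal C}\frac1q\sum_{i\le q}\big(r_F(x_i')-r_F(x_i)\big)\le4\sqrt{2\kappa/q}.$$
Finally, $\hat F$ is symmetric in $x_1',\dots,x_q'$. Hence
$$\mathbf E\,r_{\hat F}(x)=\mathbf E\,\frac1q\sum_{i\le q}r_{\hat F}(x_i')\le4\varepsilon+5\sqrt{2\kappa/q}.$$

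Insert Theorem 2 or Corollary 1. For the three models, take $\varepsilon$ equal to $(l/n)^{1/4}+(m/n)^{1/3}$, $(l/n)^{1/4}$ and $(lm/n)^{1/4}$, respectively. If this value exceeds 1, the claim follows because regret is at most 4. ∎

## 5 Tightness of the Bounds

We now construct performance tables on which the preceding rates are attained.

### 5.1 Data Construction

Define the *cost* of $\sum_r\alpha_r\phi(\langle u_r,z\rangle)$ to be $\sum_r|\alpha_r|\|u_r\|$. After balancing each neuron, the cost equals the product of the two Frobenius norms. Additional layers of width one and weight one preserve nonnegative outputs. Thus, at every depth $l\ge2$, a function of cost at most 1 agrees with a member of $\mathcal N$ wherever it is nonnegative.

The next lemma gives one network in which an embedding can prescribe $k$ values on a chosen group of instances, while producing zero on all other groups.

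**Lemma 4.** Let $k\ge1$ and $d\ge0$ be integers, and put $h=1/(400(d+1)^2k)$. There exist $f\in\mathcal N$ and instances $x_{\beta,i}\in\mathbb B$, indexed by $\beta\in\{0,1\}^d$ and $i\in[k]$, with the following property. For every $\beta$ and every $\theta\in[0,1]^k$, some $e\in\mathbb B$ satisfies
$$f([x_{\beta',i};e])=h\,\theta_i\,\mathbf 1\{\beta'=\beta\}\qquad\text{for all }\beta',i.$$

*Proof.* We begin with a Kashin-type representation (cf. [22]). Put $K=64k$. For a uniform sign vector $a\in\{\pm1\}^k$ and a unit vector $\alpha$, the second and fourth moments give $\mathbf E|\langle a,\alpha\rangle|\ge1/\sqrt3$. For a uniform $Q\in\{\pm1\}^{K\times k}$, symmetrization and contraction give
$$\mathbf E\sup_{\|\alpha\|=1}\Big(\mathbf E|\langle a,\alpha\rangle|-\frac{\|Q\alpha\|_1}K\Big)\le2\sqrt{k/K}=\frac14.$$
We can therefore fix $Q$ with $\|Q\alpha\|_1/K\ge\|\alpha\|/4$ for all $\alpha$. The left side is the support function of $\{Q^\top v/K:v\in[-1,1]^K\}$, so this set contains the ball of radius $1/4$. Hence, for each $\theta$, some $v\in[-1,1]^K$ satisfies
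$$\frac1K\sum_rQ_{ri}v_r=\frac{\theta_i}{4\sqrt k}\qquad(i\in[k]).\tag{2}$$

Put $D=d+1$ and define
$$x_{\beta',i}=\frac1{\sqrt3}\Big[\frac{Q_{\cdot i}}{\sqrt K};\frac{\beta'}{\sqrt D};1\Big],\qquad e=\frac1{\sqrt3}\Big[\frac v{\sqrt K};\frac\beta{\sqrt D}\Big].$$
Both lie in $\mathbb B$.

Let $\Psi$ be the 4-periodic function equal to $1-|t|$ on $[-2,2]$. It satisfies $\Psi(t+2)=-\Psi(t)$, and $\Psi(a-b)=ab$ whenever $|a|=1$ and $|b|\le1$. For $r\in[K]$ and $\xi\in\{0,1\}^d$, the quantity
$$t_{r,\xi}=Q_{ri}-v_r+2\langle\xi,\beta'-\beta\rangle\in[-2D,2D]$$
is a fixed linear functional of $[x_{\beta',i};e]$, and
$$\Psi(t_{r,\xi})=(-1)^{\langle\xi,\beta'-\beta\rangle}Q_{ri}v_r.$$
By (2), the average of $\Psi(t_{r,\xi})$ over $r$ and $\xi$ equals $\mathbf 1\{\beta'=\beta\}\theta_i/(4\sqrt k)$.

It remains to bound the cost. On $[-2D,2D]$, the function $\Psi$ is a constant $\pm1$ plus $2D$ terms $\alpha\phi(t-b)$, with $|\alpha|\le2$ and $|b|\le2D$. The last coordinate of the instance supplies the bias. Each functional $t_{r,\xi}-b$ then has norm at most
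$$\sqrt{6K+24D^2+12D^2}\le21D\sqrt k.$$
The constant costs $\sqrt3$. The average therefore costs at most $84D^2\sqrt k+\sqrt3\le100D^2\sqrt k$. Dividing by $100D^2\sqrt k$ gives $f$. ∎

### 5.2 Impact of the Number of Algorithms on Capacity

**Theorem 6.** For $\varepsilon\le1/800$, every depth $l\ge2$, and any predefined features,
$$\operatorname{fat}_\varepsilon(\mathcal F_a)\ge c\Big(\frac1{\varepsilon^2}+\frac m\varepsilon\Big),\qquad\operatorname{fat}_\varepsilon(\mathcal F_b)\ge\frac c{\varepsilon^2},\qquad\operatorname{fat}_\varepsilon(\mathcal F_{reg})\ge\frac{cm}{\varepsilon^2}.$$

*Proof.* Let $b_1,\dots,b_k$ be standard basis vectors. For $\omega\in[0,1]^k$, the neuron
$$x\mapsto\phi\big(\langle\omega,x\rangle/\sqrt k\big)\tag{3}$$
has cost at most 1 and takes the value $\omega_i/\sqrt k$ at $b_i$. With $k=\lfloor1/(4\varepsilon^2)\rfloor$, these neurons shatter $k$ pairs in each model, and $mk$ pairs in Model$_{reg}$.

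For Model$_a$, also apply Lemma 4 with $d=0$ and $k=\lfloor1/(800\varepsilon)\rfloor$. Choosing the $m$ embeddings separately shatters $mk$ pairs. ∎

Replacing $\varepsilon$ by $\varepsilon/\Gamma$ gives the statement for general $\Gamma$.

### 5.3 Impact on Prediction Error

We use Assouad's method [23]. Let $P$ be uniform on a finite set $\mathcal X$, and index the truths $F_\omega$ by a uniformly random bit string $\omega$. Suppose that flipping one bit changes $F_\omega$ at only one instance, where it changes $s$ entries by $h$ each. The two laws of the training data then have Kullback–Leibler divergence $nsh^2/(2|\mathcal X|)$. Their total variation distance is at most $1/2$ if
$$nsh^2\le|\mathcal X|\qquad\text{or}\qquad2n\le|\mathcal X|.\tag{4}$$
The first case follows from Pinsker's inequality. In the second, that instance is sampled with probability at most $1/2$. Under (4), every estimator of any one bit therefore errs with probability at least $1/4$.

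**Theorem 7.** For every depth $l\ge2$ and any predefined features,
$$\mathcal E(\mathcal F_a)\ge c\big((nm)^{-1/2}+n^{-2/3}\big),$$
$$\mathcal E(\mathcal F_b)\ge c\big((nm)^{-1/2}+n^{-1}\big),\qquad\mathcal E(\mathcal F_{reg})\ge cn^{-1/2}.$$

*Proof.* In each family below, $|\mathcal X|=k$ and every entry is $h$ times one bit. Thresholding a prediction at $h/2$ estimates that bit, so (4) implies error at least $h^2/16$.

- **All models.** Use the same neuron (3) for every algorithm, so that $h=k^{-1/2}$ and $s=m$. Both $k=\lceil\sqrt{nm}\rceil$ and $k=2n$ satisfy (4). These give $c(nm)^{-1/2}$ and $c/n$.
- **Model$_{reg}$.** Use independent bits for each algorithm, so that $h=k^{-1/2}$ and $s=1$. Take $k=\lceil\sqrt n\rceil$.
- **Model$_a$.** Use Lemma 4 with $d=0$ and independent bits for each algorithm, so that $h=1/(400k)$ and $s=1$. Taking $k=\lceil n^{1/3}\rceil$ gives $cn^{-2/3}$. ∎

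The network in the last family is fixed. Thus the floor $n^{-2/3}$ persists even if the learner is told the network.

### 5.4 Impact on Selection Regret

**Theorem 8.** Let $2\le m\le n$ and $l\ge2$. Then
$$\mathcal R(\mathcal F_a)\ge c\Big(n^{-1/4}+\frac{(m/n)^{1/3}}{\log^2m}\Big),\qquad\mathcal R(\mathcal F_{reg})\ge c(m/n)^{1/4}.$$
For orthonormal predefined features, $\mathcal R(\mathcal F_b)\ge cn^{-1/4}$.

*Proof.* In each family below, every $x\in\mathcal X$ has its own bit $\omega_x$ and a designated algorithm of value $h\omega_x$. The other values at $x$ do not depend on $\omega$, and their maximum is $h/2$. Thus $s=1$. Whether the selector chooses the designated algorithm is an estimate of $\omega_x$, and a wrong estimate costs at least $h/2$. Under (4), the regret is at least $h/8$.

*Model$_b$.* Take $\mathcal X=\{b_1,\dots,b_k\}$ with $k=\lceil\sqrt n\rceil$, and
$$f([x;a])=\frac{|\langle2\omega-\mathbf 1,x\rangle+\langle a_1,a\rangle|}{3\sqrt k}.$$
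Its cost is at most $2\sqrt2/3$. With $h=2/(3\sqrt k)$, algorithm 1 has value $h\omega_i$ at $b_i$, and all others have value $h/2$. Condition (4) holds, giving $cn^{-1/4}$. This family also belongs to Model$_a$.

For the remaining bounds, put $M=\lfloor m/2\rfloor$ and use $M$ groups of $k$ instances. Give each group two algorithms, with values $h\omega_x$ and $h/2$ on that group and zero elsewhere. A leftover algorithm has value zero.

*Model$_{reg}$.* Orthonormal instances and the neurons (3) realize this table with $h=k^{-1/2}$. The choice $k=\lceil\sqrt{n/M}\rceil$ satisfies (4).

*Model$_a$.* Lemma 4 realizes it with $d=\lceil\log_2M\rceil$ and $h=1/(400(d+1)^2k)$. For $k=\lceil(n/M)^{1/3}\rceil$, we have $nh^2\le n/k^2\le Mk$, so (4) holds. ∎

## 6 Conclusion

In a Frobenius-bounded selector of fixed depth, the shared network has capacity $\Gamma^2/\varepsilon^2$, and each learned algorithm feature adds only $\Gamma/\varepsilon$. This gives the proposal of [4], that algorithms act as samples, a precise range on new instances. With adaptive features, the prediction rate $(nm)^{-1/2}$ holds for $m=O(n^{1/3})$ and then stops at $n^{-2/3}$. Predefined features, when they describe the algorithms correctly, extend the range to $m\approx n$. For selection, learning the features costs at most logarithmic factors up to $m\approx n^{1/4}$.

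The risk bounds assume a correctly specified model with independent Gaussian noise, while the capacity bounds need neither assumption. We make no claim of computational efficiency. The logarithmic gaps marked in the table, and the depth dependence of the shared-network term, are not resolved here.
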